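# Optimal Mistake Bounds for Online Regression with Changepoints using Clipped Local Averages

Claude

*Autonomous unpublished manuscript*

**Abstract**—An online learner predicts a noisy function that changes at unknown times, and makes a mistake whenever its error exceeds $\epsilon$. Grande, Walsh, Chowdhary, Ferguson and How bounded the mistakes between changepoints under realizability, separability and Gaussianity assumptions. We remove these assumptions and determine the minimax number of mistakes. For Lipschitz means in dimension $d$, adaptive inputs, phases of length at most $L$ and confidence $1-\delta$, it is of order $\min\{L,\epsilon^{-d-2}+\epsilon^{-2}\log(L/\delta)\}$. As $L$ grows, it equals $(1+o(1))\,\omega^2\log L/(2\epsilon^2)$ for every nontrivial convex equicontinuous class, where $\omega$ is the noise level. An efficient algorithm attains both the rate and the constant. Every method with polylogarithmic cumulative squared error has a constant at least four times larger. We also obtain the optimal rate for Matérn kernels.

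**Index Terms**—Online Regression, Changepoint Detection, Mistake Bounds, Gaussian Processes

## I. INTRODUCTION

A controller or planner that relies on a learned model can usually tolerate small prediction errors. What matters is how often the tolerance is exceeded, particularly after an abrupt event such as a component failure. It is therefore natural to count the inaccurate predictions in each *phase*, the period between two changepoints.

Grande et al. [1] gave such a guarantee for their Gaussian Process (GP) algorithm, GP-NBC. Their Theorem 2 assumes Lipschitz means that a GP can represent, separation between the means, Gaussian observations and sufficiently long phases. Its bound multiplies a detection window by a covering number. For changes comparable with the tolerance $\epsilon$, this product is of order $\epsilon^{-d-4}\log(1/\delta)$.

This paper determines the best possible guarantee, denoted $M^*$, assuming only regularity of the means and sub-Gaussian noise. For Lipschitz means and phases of length at most $L$, we prove

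$$M^*\asymp\min\Big\{L,\ \frac{\epsilon^{-d}+\log(L/\delta)}{\epsilon^2}\Big\},\qquad \lim_{L\to\infty}\frac{M^*}{\log L}=\frac{\omega^2}{2\epsilon^2}.$$

Thus the exponent of $1/\epsilon$ falls by two, and the confidence term is added to the covering term instead of multiplying it. The bound in [1] has no term in $L$. We show that no learner can avoid this term, even with Gaussian noise, long phases and two known, well separated means.

Both upper bounds are attained by Clipped Local Averaging (CLA), which clips a short-run average to an interval around a long-run average. Clipping absorbs changes of size almost $2\epsilon$ before they can be detected, and this gives the factor of four over methods that estimate the mean as accurately as possible. A second, inefficient algorithm exploits smoother kernels and reuses earlier models.

## II. PRELIMINARIES

This section states the problem, discusses earlier work and collects the standard facts used later.

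### A. Problem Definition

Let $\mathcal F$ be a class of real functions on a compact set $U\subset\mathbb R^d$. In round $t$ the environment decides whether to begin a new phase, and chooses an input $x_t\in U$ and a mean $f_t\in\mathcal F$. The mean is fixed within a phase. All choices may depend on the past. The learner sees $x_t$, predicts $\hat\mu_t$, and then sees $y_t=f_t(x_t)+\xi_t$.

Let $\mathcal H_t$ contain everything determined before $\xi_t$ is drawn. Stopping times refer to this filtration. We assume

$$\mathbb E[e^{\lambda\xi_t}\mid\mathcal H_t]\le e^{\lambda^2\omega^2/2}\qquad(\lambda\in\mathbb R).\tag{1}$$

This covers both noise conditions in [1]: heteroskedastic Gaussian noise of variance at most $\omega^2$, and outputs in an interval of length $2\omega$.

A *mistake* is a round with $|\hat\mu_t-f_t(x_t)|>\epsilon$. Phase $k$ begins in round $\tau_k$ and contains $M_k$ mistakes, with $M_k=0$ if it never begins. Phases last at most $L$ rounds, where $L=\infty$ is allowed. They may be arbitrarily short and arbitrarily numerous.

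**Definition 1** The **minimax mistake bound** $M^*$ is the least integer $M$ for which some possibly randomized learner, given $\mathcal F,\omega,\epsilon,\delta$ and $L$, satisfies $\Pr\{M_k>M\}\le\delta$ for every $k$ and every environment.

### B. Related Work

Most guarantees for nonstationary regression concern squared error, including adaptive regret [2] and dynamic regret for kernels [3], [4]. Dividing by $\epsilon^2$ turns a squared-error bound into a mistake bound. For Lipschitz and Matérn classes, however, the regret is polynomial in the horizon even without changes [5]. Horizon-free mistake bounds under noise are known for a fixed target in a finite class of classifiers [6], [7].

The closest recent work is by Gafni, Iyengar and Zeevi [8]. They track a mean without covariates or detectability assumptions. For $S$ changes in $T$ rounds they obtain expected squared error of order $\omega^2(S+1)\log T$, with a nearly matching lower bound. In [9] they treat recurring means. Like their algorithm, CLA restarts a running average when a two-sample test fires. Our analysis additionally handles adversarial inputs, applies to each phase separately and identifies the constant. Sharp error asymptotics for filtering a known finite Markov chain with rare transitions are due to Khasminskii and Zeitouni [10].

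Several of our tools are borrowed. Window-limited tests and changes of measure over disjoint windows appear in [11], and pooling streams at a common candidate changepoint appears in [12]. Clipping one estimator around another is the limited translation idea of Efron and Morris [13]. Our concentration bound combines normal mixtures [14], products over adaptively sampled streams [15] and the running-maximum construction of [16]. The second algorithm combines defensive forecasting [17], fixed share [18] and sleeping copies of models [19].

### C. Gaussian Processes and Covering Numbers

**Definition 2** The **partition number** $N(b)$ is the least size of a measurable partition of $U$ into *cells* such that, on each cell, every $f\in\mathcal F$ is within $b$ of some constant.

For $K$-Lipschitz functions, $N(b)$ is at most the covering number $N_c(U,b/K)$, the number of balls of radius $b/K$ needed to cover $U$. It is finite for every equicontinuous class. This includes every ball in the reproducing kernel Hilbert space (RKHS) of a continuous GP covariance.

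The RKHS of the Matérn kernel of smoothness $\nu>0$ on $[0,1]^d$ is the Sobolev space $H^{\nu+d/2}$, with an equivalent norm [20]. For small $\epsilon$, a ball in this space has a supremum-norm $\epsilon$-net whose size has logarithm $O(\epsilon^{-2d/(2\nu+d)})$ [21].

### D. Hypothesis Testing

Ville's inequality states that a nonnegative supermartingale started at 1 ever reaches $e^u$ with probability at most $e^{-u}$.

Let $Q$ be the standard normal upper tail, so that $Q^{-1}(u)=\sqrt{2\log(1/u)}+o(1)$ as $u\to0$. Consider two Gaussian laws with covariance $\omega^2I$ and means at distance $D$. Suppose that a possibly randomized event has probability at most $\alpha$ under one law and at least $1-\alpha'$ under the other. The Neyman–Pearson lemma gives

$$D/\omega\ge Q^{-1}(\alpha)+Q^{-1}(\alpha').\tag{2}$$

## III. THE CLA ALGORITHM

CLA has one tuning parameter, $\gamma\in(0,1/16]$. Put $b=\gamma\epsilon$, fix a partition into $N=N(b)$ cells, and define

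$$m=\Big\lceil\frac{64\omega^2}{\epsilon^2}\log\frac1\gamma\Big\rceil,\qquad w_j=\frac{j^2}{2\omega^2(j+m)},$$

$$z=\frac{3N\log(1/\gamma)+\log(6/\delta)}{1-\gamma},\qquad h(a)=\frac{1+\gamma}{1-\gamma}\log\min\{a,L\}+3z.$$

The weights $w_j$ increase with $j$ and satisfy $w_j\ge(j-m)_+/(2\omega^2)$. Let $J$ be the least positive integer with $w_Jb^2\ge h(L)$, and let $J=\infty$ if $L=\infty$.

The algorithm uses only data from the current *epoch*, which began in round $r$. Each cell keeps the mean $g$ of all its observations in the epoch. It also divides these observations into consecutive *blocks* of size $m$ and keeps the mean $q$ of the last completed block. Undefined means are set to zero.

To test for a change at round $s\ge r$, fix a cell $i$. Let $\bar y_j$ be the mean of its first $j$ observations from round $s$ on. Let $g_j$ be the value of $g$ after these observations, and $g_0$ its value before round $s$. If the cell had $n$ visits in $[r,s)$, then

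$$g_j=\theta_jg_0+(1-\theta_j)\bar y_j,\qquad\theta_j=\frac n{n+j}.\tag{3}$$

The evidence from the cell is

$$T_i(s,t)=\max_j\ w_j\big(|\bar y_j-g_j|-4b\big)_+^2.\tag{4}$$

The maximum is over those $1\le j\le J$ for which visit $j$ has occurred by the end of round $t$, and an empty maximum is zero. The evidence is nondecreasing in $t$, and $T_i(r,t)=0$.

---

**Algorithm 1** Clipped Local Averaging

Start with $r=1$. In each round $t$:

1. Read $g$ and $q$ from the cell containing $x_t$.
2. Predict the point of $[g-(\epsilon-9b),\ g+(\epsilon-9b)]$ nearest to $q$.
3. Observe $y_t$ and update the cell.
4. If $\sum_iT_i(s,t)>h(s-r+1)$ for some $r<s\le t$, raise an *alarm*, empty all cells and set $r=t+1$.

---

For finite $L$, CLA needs $O(NJ)$ stored numbers and $O(NJ)$ arithmetic operations per round, however long it runs. Each cell stores its sums, counts and last $J$ observations with their times. For each stored time it also keeps the value (4) for the candidate at that time. These values can be updated in $O(J)$ operations.

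Suppose that no stored time lies in $[s,s')$. Then every cell either has no visit in $[s,s')$ or already has $J$ visits from $s'$ on. The candidates $s$ and $s'$ therefore receive identical future increments, and only the one closer to its threshold need be kept. At most $NJ+1$ candidates remain, and one ordered pass updates them. For fixed $\gamma$, we have $J=O(1+\omega^2\epsilon^{-2}(N+\log(L/\delta)))$.

CLA uses no smoothness beyond Definition 2, and it discards old models. Algorithm 2 addresses both points when $L<\infty$. Let $\mathcal G$ be a finite supremum-norm $\epsilon/4$-net of $\mathcal F$. Let $\psi$ be the odd function that is 0 on $[0,\epsilon/2]$, is 1 on $[3\epsilon/4,\infty)$, and is linear in between. Let $\chi$ be the projection onto $[-1/2,1/2]$. Set $\eta=\epsilon/(24(\omega^2+\epsilon^2))$ and $\alpha=1/(4L)$.

---

**Algorithm 2** Prediction with Reusable Models

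Give each $\phi\in\mathcal G$ an active weight $a_\phi$ and a stored weight $a'_\phi$, both equal to $1/(2|\mathcal G|)$. In each round $t$:

1. Predict the smallest root $\hat\mu_t$ of $\mu\mapsto\sum_\phi a_\phi\psi(\phi(x_t)-\mu)$.
2. Multiply each $a_\phi$ by $F_t(\phi)=1+\psi(\phi(x_t)-\hat\mu_t)\,\chi(\eta(y_t-\hat\mu_t))$.
3. Let every weight keep a fraction $1-2\alpha$ of its mass, pass a fraction $\alpha$ to the other weight of the same model, and spread a fraction $\alpha$ equally over all $2|\mathcal G|$ weights.

---

The root exists because the function in step 1 is continuous and nonincreasing, with a positive limit at $-\infty$ and a negative limit at $+\infty$.

## IV. THEORETICAL ANALYSIS

We first explain the role of clipping. Section IV-B controls the noise in all cells together (Lemmas 1 and 2) and rules out false alarms (Lemma 3). Section IV-C bounds the mistakes before an alarm (Lemma 4) and in a whole phase (Theorems 1 and 2). Section IV-D proves matching lower bounds (Theorem 3). Statements about a stopping time $s$ hold conditionally on $\mathcal H_s$ when $s<\infty$.

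### A. Motivation

Detecting a change of size $\Delta$ after $L$ quiet rounds takes about $2\omega^2\Delta^{-2}\log L$ observations. A learner that predicts the old mean until detection is wrong throughout this delay as soon as $\Delta>\epsilon$.

When the old mean is known accurately, however, the prediction can move by almost $\epsilon$ at no risk. CLA lets the noisy but quick estimate $q$ choose this movement. Only changes of size about $2\epsilon$ or more must then wait for detection, and their delay is four times shorter. The proof must also show that an adversary cannot collect this delay separately in every cell.

### B. Stationary Analysis

**Lemma 1** Let $W_1,\dots,W_N$ be nonnegative supermartingales started at 1 just before a stopping time $s$. Suppose that in round $t$ only the process indexed by the cell of $x_t$ changes. Then, for $u\ge0$, with probability at least $1-e^{-u}$,

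$$\sum_i\log\sup W_i\le\frac{u+N\log(1/\gamma)}{1-\gamma}.$$

*Proof:* Let $G(x,w)=\gamma x^{1-\gamma}+(1-\gamma)x^{-\gamma}w$, and let $W_i^*$ be the running maximum of $W_i$. The function $G$ is affine and increasing in $w$. Its derivative in $x$ is $\gamma(1-\gamma)x^{-\gamma-1}(x-w)$, so raising $x$ to $w$ does not increase it.

Hence $G(W_i^*,W_i)$ is a supermartingale started at 1, and it is at least $\gamma(W_i^*)^{1-\gamma}$. The product over $i$ is also a supermartingale, because only one factor changes in round $t$ and its index is $\mathcal H_t$-measurable. Apply Ville's inequality to the product. ■

For a cell $i$, let $\bar\xi_j$ be the mean of its first $j$ noise terms from round $s$ on, regardless of alarms and changepoints. Define $Z_i(s)=\sup_jw_j(|\bar\xi_j|-b)_+^2$, where $j$ ranges over the visits that occur and an empty supremum is zero.

**Lemma 2** For a stopping time $s$ and $v\ge0$, with probability at least $1-\delta e^{-v}/6$,

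$$\sum_iZ_i(s)\le z+\frac v{1-\gamma}.$$

*Proof:* By (1), $\exp(\lambda j\bar\xi_j-j\lambda^2\omega^2/2)$ is a supermartingale, where $j$ is the current number of visits. Averaging over $\lambda\sim\mathcal N(0,1/(m\omega^2))$ gives the supermartingale

$$W_i=(1+j/m)^{-1/2}\exp(w_j\bar\xi_j^2).$$

Put $x=(j/m-1)_+$. Since $m\ge\omega^2/\epsilon^2$, we have $2w_jb^2\ge\gamma^2x$. Therefore

$$1+j/m\le2+x\le(2+\gamma^{-2})e^{\gamma^2x}\le\gamma^{-4}e^{2w_jb^2}.$$

When $|\bar\xi_j|>b$, it follows that

$$w_j(|\bar\xi_j|-b)^2\le w_j\bar\xi_j^2-w_jb^2\le\log W_i+2\log(1/\gamma).$$

Thus $Z_i(s)\le\log\sup W_i+2\log(1/\gamma)$. Apply Lemma 1 with $u=\log(6/\delta)+v$. ■

**Lemma 3** Suppose that an epoch begins at a stopping time $r$. With probability at least $1-\delta/3$, no alarm is raised from round $r$ to the end of the phase containing $r$.

*Proof:* Let $r<s\le t$ lie in this epoch and phase. Consider a cell with $n$ visits in $[r,s)$. If $n=0$, then $T_i(s,t)=0$ by (3). Otherwise let $\bar\xi'$ be the mean noise on those visits, and put $u=(|\bar\xi_j|-b)_+$ and $u'=(|\bar\xi'|-b)_+$.

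The mean function varies by at most $2b$ on the cell. By (3), $|\bar y_j-g_j|=\theta_j|\bar y_j-g_0|\le4b+\theta_j(u+u')$. Cauchy–Schwarz gives

$$w_j(|\bar y_j-g_j|-4b)_+^2\le\theta_j^2\Big(1+\frac{w_j}{w_n}\Big)\big(w_ju^2+w_nu'^2\big).$$

Moreover,

$$\theta_j^2\Big(1+\frac{w_j}{w_n}\Big)=\frac{n^2+j^2(n+m)/(j+m)}{(n+j)^2}\le\frac{n^2+nj+j^2}{(n+j)^2}\le1.$$

Hence $T_i(s,t)\le Z_i(r)+Z_i(s)$.

Apply Lemma 2 at $r$ with $v=0$. For each integer $2\le a\le L$, apply it at $s=r+a-1$ with $v=\log(1/\gamma)+(1+\gamma)\log a$. Since $\gamma\sum_{a\ge2}a^{-1-\gamma}\le1$, the total failure probability is at most $\delta/3$. Outside these failures, $\sum_iT_i(s,t)\le2z+v/(1-\gamma)\le h(a)$ for every candidate. ■

### C. Nonstationary Analysis

The *stage* starting at $s$ runs from round $s$ up to and including the first round that raises an alarm or ends the phase. The next lemma makes no assumption about the data collected before $s$.

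**Lemma 4** Let $s$ be a stopping time, and let the current epoch have begun at $r\le s$. Put $\bar h=h(s-r+1)$ if $r<s$, and $\bar h=0$ if $r=s$. With probability at least $1-\delta/3$, the number of mistakes in the stage starting at $s$ is at most

$$(1+49\gamma)\frac{\omega^2}{2\epsilon^2}\big(\sqrt{\bar h}+\sqrt z\big)^2+\frac{59\omega^2z}{\epsilon^2}+3N.$$

*Proof:* Let $f$ be the mean in the stage, and let $c_i$ be a constant within $b$ of $f$ on cell $i$. Write $Z_i=Z_i(s)$. By Lemma 2, we may assume $\sum_iZ_i\le z$ at a cost of $\delta/6$ in probability.

Let $T_i$ be the supremum of $T_i(s,t-1)$ over rounds $t$ of the stage. No alarm precedes such a round within the stage, and the evidence is nondecreasing, so $\sum_iT_i\le\bar h$. Put $R_i=(\sqrt{T_i}+\sqrt{Z_i})^2$. Minkowski's inequality gives

$$\sum_iR_i\le R:=\big(\sqrt{\bar h}+\sqrt z\big)^2.$$

*Step 1: the long-run mean.* The *index* of a round is the number $j$ of earlier visits to its cell in the stage. The prediction in that round uses $g_j$. We claim that, for every round in cell $i$ and every $D\ge2b$,

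$$|g_j-c_i|>6b+D\quad\Longrightarrow\quad j<m+2\omega^2R_i/D^2.\tag{5}$$

This is trivial for $j=0$. For $1\le j\le J$, the definitions give

$$|g_j-\bar y_j|\le4b+\sqrt{T_i/w_j},\qquad|\bar y_j-c_i|\le2b+\sqrt{Z_i/w_j}.\tag{6}$$

The premise of (5) then forces $w_j<R_i/D^2$, which implies the conclusion.

Now let $j>J$. The second inequality in (6) still holds, and $T_i,Z_i\le h(L)\le w_Jb^2$. Thus $\bar y_J$ and $\bar y_j$ are both within $3b$ of $c_i$. Also, by (3),

$$\theta_j|g_0-\bar y_J|\le\theta_J|g_0-\bar y_J|=|g_J-\bar y_J|\le5b.$$

Writing $g_j=\theta_j(g_0-\bar y_J)+\theta_j\bar y_J+(1-\theta_j)\bar y_j$ gives $|g_j-c_i|\le8b$. The premise of (5) is therefore false, and the claim is proved.

*Step 2: the effect of clipping.* Call a round in cell $i$ *early* if $j<2m+2\omega^2R_i/(2\epsilon-16b)^2$. The number of early rounds is at most

$$(2m+1)N+\frac{\omega^2R}{2\epsilon^2(1-8\gamma)^2}.\tag{7}$$

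Consider a mistake in any other round. By (5) with $D=2\epsilon-16b$, we have $|g_j-f(x_t)|\le2\epsilon-9b$. The clipping interval therefore meets $[f(x_t)-\epsilon,f(x_t)+\epsilon]$. The prediction lies between $q$ and any common point of the two intervals, so the mistake implies $|q-f(x_t)|>\epsilon$.

Since $j\ge2m$, the block that defines $q$ lies entirely in the stage. Its mean noise exceeds $\epsilon-2b>\epsilon/2$ in absolute value. Call a completed block *bad* if its mean noise exceeds $\epsilon/2$ in absolute value.

The mistake also implies $|g_j-c_i|>8b$, since otherwise the whole clipping interval is within $\epsilon$ of $f(x_t)$. By (5) with $D=2b$,

$$j<e_i:=m+\omega^2R_i/(2b^2).$$

Let $B_i$ count the bad blocks of cell $i$ that lie within its first $\lfloor e_i\rfloor$ visits of the stage. A block defines $q$ in at most $m$ rounds. Hence there are at most $m\sum_iB_i$ mistakes outside the early rounds.

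*Step 3: the bad blocks.* To each block begun in the stage attach the factor

$$1-\gamma^3+\gamma^3\cosh\Big(\frac{\epsilon S}{2\omega^2}\Big)\exp\Big(-\frac{l\epsilon^2}{8\omega^2}\Big),$$

where $S$ is the sum of the $l\le m$ noise terms seen so far in that block. Let $V_i$ be the product of these factors in cell $i$, frozen when the stage ends. By (1), the processes $V_i$ satisfy the hypotheses of Lemma 1. Except with probability $\delta/6$, therefore, $\sum_i\log\sup V_i\le z-2N$.

Put $\beta=m\epsilon^2/(16\omega^2)\ge4\log(1/\gamma)$. Every factor is at least $e^{-2\gamma^3}$, and the factor of a bad block is at least $\gamma^3e^{2\beta}/2\ge e^\beta$. The number of blocks within the first $\lfloor e_i\rfloor$ visits is at most $e_i/m\le1+R_i/(128\gamma^2)$. Evaluating $V_i$ after the last of them gives

$$\beta B_i\le\log\sup V_i+2\gamma^3+\gamma R_i/64.$$

Summing over cells,

$$m\sum_iB_i\le\frac{\omega^2}{\epsilon^2}\Big(16z+\frac{\gamma R}4\Big).\tag{8}$$

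Finally, $(2m+1)N\le3N+43\omega^2z/\epsilon^2$, and $(1-8\gamma)^{-2}\le1+48\gamma$ on $[0,1/16]$ by convexity. Adding (7) and (8) proves the lemma. ■

With high probability a phase consists of at most two stages. This gives the following replacement for Theorem 2 of [1].

**Theorem 1** Assume (1) and $N=N(\gamma\epsilon)<\infty$. For every environment and every $k$, with probability at least $1-\delta$, CLA satisfies

$$M_k\le(1+49\gamma)\frac{\omega^2}{2\epsilon^2}\Big(\sqrt{h(\tau_k)}+\sqrt z\Big)^2+\frac{121\omega^2z}{\epsilon^2}+6N.\tag{9}$$

In particular, for $K$-Lipschitz means and $\gamma=1/16$, with $N_c=N_c(U,\epsilon/(16K))$ and a universal implied constant,

$$M_k=O\Big(N_c+\frac{\omega^2}{\epsilon^2}\Big[N_c+\log\frac{\min\{\tau_k,L\}}\delta\Big]\Big).$$

*Proof:* Apply Lemma 4 at $s=\tau_k$, where $\bar h\le h(\tau_k)$. If the phase continues after this stage, its next round is a stopping time at which an epoch begins. At that time apply Lemma 3, and apply Lemma 4 with $\bar h=0$. The second stage then lasts to the end of the phase and contains at most $62\omega^2z/\epsilon^2+3N$ mistakes. Each of the three applications fails with probability at most $\delta/3$. ■

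With $L=\infty$, CLA needs no knowledge of the phase lengths. With $L<\infty$, the bound holds however many phases came before. The next theorem replaces the partition number by the metric entropy, which is paid only once when a model recurs within $L$ rounds.

**Theorem 2** Fix $k$, and let $f$ be the mean in phase $k$. Let $\varphi_t$ count the phases with mean $f$ that meet $[\tau_k,t]$. With probability at least $1-\delta$, for all $t\in[\tau_k,\tau_k+L)$, Algorithm 2 makes at most

$$192\Big(1+\frac{\omega^2}{\epsilon^2}\Big)\Big(\log|\mathcal G|+2\varphi_t\log(4L)+\log\frac1\delta\Big)$$

mistakes on the rounds of $[\tau_k,t]$ that have mean $f$. The case $\varphi_t=1$ bounds $M_k$.

*Proof:* See Appendix A. ■

### D. Optimality

Throughout this section $\delta\le1/8$ and $L<\infty$. The lower bounds use fixed inputs, fixed changepoints and independent $\mathcal N(0,\omega^2)$ noise.

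**Lemma 5** Let $f,f'\in\mathcal F$ satisfy $|f(x)-f'(x)|=\Delta>\epsilon+\epsilon'$, where $\epsilon'>0$. Let $n,n'$ be positive integers with $2nn'<L$. Suppose that a learner has both of the following properties.

1. In every environment, $\Pr\{M_k\ge n\}\le\delta$ for each $k$.
2. On $L$ initial rounds with input $x$ and mean $f$, with probability at least $1-\delta$, fewer than $n'$ predictions are farther than $\epsilon'$ from $f(x)$.

Then

$$\Delta\sqrt n/\omega\ge Q^{-1}(2\delta)+Q^{-1}(2nn'/L).$$

*Proof:* Use the input $x$ throughout. Call a prediction a *departure* if it is farther than $\epsilon'$ from $f(x)$. For $l\in\{L,L-n,L-2n,\dots\}\cap[L/2,L]$, let $E_l$ be the event that rounds $1,\dots,l$ contain fewer than $n'$ departures and rounds $l+1,\dots,l+n$ contain at least one.

There are more than $L/(2n)$ values of $l$. At most $n'$ of the events can hold together, since otherwise $n'$ departures would precede the last of their windows. So, under the law in which the mean is always $f$, some $E_l$ has probability at most $2nn'/L$.

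Now let the mean change to $f'$ after round $l$, for a phase of length $L$. Every accurate prediction in that phase is a departure. By the two properties, $E_l$ has probability at least $1-2\delta$. On the first $l+n$ observations, the means of the two laws are at distance $\Delta\sqrt n$. Apply (2). ■

**Lemma 6** Suppose that $\mathcal F$ realizes every pattern of values $\pm2\epsilon$ on some set of $N'\ge1$ inputs. Then

$$M^*\ge\frac16\min\Big\{L,\frac{\omega^2N'}{16\epsilon^2}\Big\},\qquad2M^*+1\ge\min\Big\{L,\frac{\omega^2Q^{-1}(\delta)^2}{4\epsilon^2}\Big\}.$$

*Proof:* See Appendix B. ■

If no two functions in $\mathcal F$ differ by more than $2\epsilon$ at any input, predicting the midpoint of the possible values gives $M^*=0$. The main theorem treats the remaining case.

**Theorem 3** Let $\mathcal F$ be convex and equicontinuous, and let it contain two functions that differ by more than $2\epsilon$ at some input.

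(a) For fixed $\epsilon$ and $\delta$,

$$\lim_{L\to\infty}\frac{M^*}{\log L}=\frac{\omega^2}{2\epsilon^2}.$$

(b) Suppose also that the functions are $K$-Lipschitz. Fix $\epsilon$ and $\zeta>d/(d+2)$. If $L\to\infty$ with $(\log L)^\zeta\le\log(1/\delta)=o(\log L)$, then

$$M^*=\frac{\omega^2}{2\epsilon^2}\Big(\log L+(2+o(1))\sqrt{\log L\,\log(1/\delta)}\Big).$$

(c) On $U=[0,1]^d$, let $\mathcal F$ be either all $K$-Lipschitz functions, with $p=d$, or a centered ball in the Matérn-$\nu$ RKHS, with $p=2d/(2\nu+d)$. For all $\epsilon\le\epsilon_0$, $\delta\le1/8$ and $L\ge1$,

$$M^*\asymp\min\Big\{L,\ \frac{\epsilon^{-p}+\log(L/\delta)}{\epsilon^2}\Big\}.$$

Here $\epsilon_0>0$ and the implied constants depend only on $\mathcal F$ and $\omega$.

*Proof:* Apply Lemma 5 to an optimal learner, with $\epsilon'=\epsilon$ and $n=n'=M^*+1$. By convexity, $\Delta$ can be taken arbitrarily close to $2\epsilon$. Whenever $4(M^*+1)^2\le L$, this gives

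$$M^*+1\ge\frac{\omega^2}{4\epsilon^2}\Big[Q^{-1}(2\delta)+Q^{-1}\Big(\frac{2(M^*+1)^2}L\Big)\Big]^2.\tag{10}$$

(a) In (9), bound $h(\tau_k)$ by $h(L)$, let $L\to\infty$, and then let $\gamma\to0$. This proves the upper bound. In particular $M^*=O(\log L)$, so the last quantile in (10) is $\sqrt{2\log L}+o(1)$. The lower bound follows.

(b) Write $\Lambda=\log L$ and $\ell=\log(1/\delta)$, and choose $\gamma=\Lambda^{-1/(d+2)}$. Then $N\log(1/\gamma)=O(\Lambda^{d/(d+2)}\log\Lambda)=o(\ell)$. Hence $z=(1+o(1))\ell$ and $h(L)=\Lambda+O(\gamma\Lambda+\ell)$. Since $\gamma\Lambda+\ell=o(\sqrt{\Lambda\ell})$, (9) gives the upper bound. The right side of (10) is $\omega^2(\sqrt\Lambda+\sqrt\ell+o(1))^2/(2\epsilon^2)$, which matches it.

(c) Trivially $M^*\le L$. The other upper bound is Theorem 1 for Lipschitz functions. For Matérn balls it is Theorem 2 with the net of Section II-C.

For the lower bound, Lemma 6 applies with $N'\gtrsim\epsilon^{-p}$. In the Lipschitz case, every pattern on a grid of spacing $4\epsilon/K$ extends to a $K$-Lipschitz function. In the Matérn case, take of order $\varrho^{-d}$ disjoint rescaled copies of a smooth bump, of width $\varrho$ and heights $\pm2\epsilon$. Their sum has $H^j$ norm $O(\epsilon\varrho^{-j})$ for each integer $j\ge0$, and hence for $j=\nu+d/2$ by interpolation. It lies in the ball when $\varrho$ is a large enough multiple of $\epsilon^{1/(\nu+d/2)}$.

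Lemma 6 now gives $M^*\ge1$ and

$$M^*\gtrsim\min\{L,\ \epsilon^{-2}(\epsilon^{-p}+\log(1/\delta))\}.$$

This suffices if $\log L\le\epsilon^{-p}$. Otherwise, for small $\epsilon_0$, $L$ is large and $\epsilon^{-2}\log L\le(\log L)^{1+2/p}\le L^{1/4}$. Either $M^*+1\ge L^{1/4}$, or (10) applies with last quantile at least $Q^{-1}(2L^{-1/2})$. In both cases $M^*\gtrsim\epsilon^{-2}\log L$. Combining the lower bounds completes the proof. ■

The constant in (a) cannot be reached by a sharper analysis of an accurate estimator of the mean, such as that of [8].

**Corollary 1** In the setting of Theorem 3(a), consider a family of learners indexed by $L$. Suppose that, for each fixed input and mean with Gaussian noise, $\mathbb E\sum_{t\le L}(\hat\mu_t-f(x))^2\le L^{o(1)}$. Then any per-phase mistake bound $M$ that they satisfy with confidence $1-\delta$ obeys

$$M\ge(4-o(1))\frac{\omega^2}{2\epsilon^2}\log L.$$

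*Proof:* We may assume $M\le\log^2L$. For fixed small $\epsilon'>0$, Markov's inequality gives property 2 of Lemma 5 with $n'=L^{o(1)}$. By convexity, choose $f,f'$ with gap $\Delta=\epsilon+2\epsilon'$. Lemma 5 with $n=M+1$ gives $M\ge(2-o(1))\omega^2\Delta^{-2}\log L$. Let $\epsilon'\to0$. ■

## V. CONCLUSIONS

We determined the minimax number of mistakes per phase up to constant factors for Lipschitz and Matérn classes. We also found its exact leading term in the phase length for all nontrivial convex equicontinuous classes. No separation or spacing of changes is needed, and the inputs and changepoints may be adaptive.

CLA is efficient, whereas the Matérn rate is attained by enumerating a net. The leading term in (9) dominates only when $\log L$ is large relative to $z$. The remaining numerical constants have not been optimized, and no empirical claims are made.

## APPENDIX A
### PROOF OF THEOREM 2

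*Proof:* Every multiplier $F_t(\phi)$ lies in $[1/2,3/2]$. Step 2 preserves the total weight by the choice of $\hat\mu_t$, and step 3 also preserves it. The total is therefore always 1. At the start of each round, every weight is at least $\alpha/(2|\mathcal G|)$.

At time $\tau_k$, choose $\phi\in\mathcal G$ within $\epsilon/4$ of $f$. Let $A_t$ be the set of rounds in $[\tau_k,t]$ with mean $f$. Up to the last round of $A_t$, follow the mass of $\phi$ that is active on $A_t$ and stored on the other rounds. This path has fewer than $L$ transitions, of which at most $2\varphi_t-2$ are switches. Hence

$$1\ge\frac\alpha{2|\mathcal G|}\,\alpha^{2\varphi_t-2}(1-2\alpha)^L\prod_{u\in A_t}F_u(\phi).$$

Since $(1-2\alpha)^L\ge1/2$,

$$\prod_{u\in A_t}F_u(\phi)\le|\mathcal G|(4L)^{2\varphi_t}.\tag{11}$$

For a round $u$ with mean $f$, let $\pi_u=|\psi(\phi(x_u)-\hat\mu_u)|$, and put $\kappa=\eta\epsilon/8$. We claim that

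$$\mathbb E[F_u(\phi)^{-1}\mid\mathcal H_u]\le e^{-\kappa\pi_u}.\tag{12}$$

This is immediate if $\pi_u=0$. Otherwise assume, by symmetry, that $\phi(x_u)>\hat\mu_u$. Then $f(x_u)-\hat\mu_u\ge\epsilon/4$, so $F_u(\phi)\ge1+\pi_u\chi(X)$ with $X=\eta(\epsilon/4+\xi_u)$.

We have $\chi(X)\ge X-X^2$ and $\chi(X)^2\le X^2$. Also $(1+v)^{-1}\le1-v+2v^2$ for $|v|\le1/2$. With all expectations conditional on $\mathcal H_u$,

$$\mathbb E[F_u(\phi)^{-1}]\le1-\pi_u(\mathbb EX-3\mathbb EX^2).$$

By (1), the noise has conditional mean zero and variance at most $\omega^2$. Thus $\mathbb EX=\eta\epsilon/4$ and $3\mathbb EX^2\le3\eta^2(\epsilon^2+\omega^2)=\eta\epsilon/8$. This proves (12).

Consequently $\prod_{u\in A_t}e^{\kappa\pi_u}F_u(\phi)^{-1}$ is a supermartingale. By Ville's inequality and (11), with probability at least $1-\delta$, for all the stated $t$,

$$\kappa\sum_{u\in A_t}\pi_u\le\log|\mathcal G|+2\varphi_t\log(4L)+\log(1/\delta).$$

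On a mistake, $|\phi(x_u)-\hat\mu_u|>3\epsilon/4$, so $\pi_u=1$. Finally, $1/\kappa=192(1+\omega^2/\epsilon^2)$. ■

## APPENDIX B
### PROOF OF LEMMA 6

*Proof:* The first bound follows Assouad's method. Choose the $N'$ signs independently and uniformly. Present each input $l=\lceil\omega^2/(16\epsilon^2)\rceil$ times in the first phase, stopping after $n=\min\{L,lN'\}$ rounds.

Before any prediction, the learner has at most $l-1$ observations that depend on the relevant sign. An accurate prediction has the correct sign, so each round is a mistake with probability at least $Q(2\epsilon\sqrt{l-1}/\omega)\ge Q(1/2)>0.3$. For an optimal learner, $0.3n\le\mathbb EM_1\le M^*+\delta n$. Hence $M^*\ge n/6$.

For the second bound, suppose that $n=2M^*+1\le L$. Present one input $n$ times, with mean $2\epsilon$ or $-2\epsilon$. In either case, with probability at least $1-\delta$, a majority of the optimal learner's predictions have the correct sign. By (2), $4\epsilon\sqrt n/\omega\ge2Q^{-1}(\delta)$. ■
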